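# Relieving All Hot Servers with Constant Congestion: Uniform-Size VM Migration in Tree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving virtual machines (VMs) off overloaded servers is limited by two unrelated resources: the free capacity of the receiving servers and the bandwidth of a tree network. Jain, Menache, Naor and Shepherd showed how to relieve a single hot server under these constraints. We treat any number of hot servers on any undirected tree, with arbitrary loads and destination sets, at the price of extra bandwidth.

For VMs of uniform transfer size, if all hot servers can be relieved, we relieve all of them completely in polynomial time. A cold server of free capacity $L$ receives load at most $(1+\varepsilon)L+O(\ell_{\max}/\varepsilon)$, where $\ell_{\max}$ is the largest VM load, and the link congestion is $O(\varepsilon^{-5})$. Congestion $1/(8\varepsilon)$ is NP-hard to achieve for $\varepsilon\le 1/4$. For uniform sizes we also extend Shmoys–Tardos rounding to tree networks, with additive error $(1+\varepsilon)\ell_{\max}$ at every server, no increase in cost, and congestion $O(1/\varepsilon)$. For arbitrary sizes under the no-bottleneck assumption, both congestion bounds grow by a factor $O(\log\log n)$, and we give a matching integrality gap.

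## 1 Introduction

When a server in a datacenter becomes overloaded, the usual remedy is to migrate some of its VMs to servers with spare capacity. The migrations travel through a tree network whose upper links are scarce. Overloads seldom occur one at a time, so many hot servers compete for the same links and the same destinations. An operator then faces two questions.

**Q1. Can every hot server be relieved?** A server is relieved only when its entire excess has been removed. This is a knapsack covering constraint, and the rounding errors that are tolerated at the receivers cannot be tolerated here.

**Q2. How much bandwidth does this cost?** Exceeding the link capacities by a factor $\lambda$ makes the migration take $\lambda$ times longer, while exceeding a server's capacity creates a new hotspot. We would therefore like server capacities to be nearly respected, with $\lambda$ independent of the size of the datacenter.

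Jain, Menache, Naor and Shepherd [9] formalized this setting as the *constrained migration problem* (CoMP). For one hot server they use total unimodularity to relieve it within the link capacities, with additive error $\ell_{\max}$ at the cold servers. For many hot servers they give partial results on directed trees and a rack-by-rack heuristic. On undirected trees they approximate only the number of migrated VMs, for which see also [4, 8, 14]. They leave the general problem open.

General rounding methods lose a growing factor on the links. Randomized rounding [19] gives congestion $O(\log n/\log\log n)$, and Bansal's method [1] combines this bound with additive errors on machines. Thin trees for laminar families, due to Klein and Olver [13] and made cost-preserving by Blauth and Zenklusen [3], come closest to our setting; thin trees for all cuts were recently announced in [18]. If the VMs to be moved are chosen in advance, attaching them as pendant nodes turns these results into constant congestion with a constant-factor overload of the servers. They do not give nearly exact server loads, and they do not address Q1.

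**The Constrained Migration Model.** Servers are nodes of an undirected tree with link capacities. Each VM, or job, has a load, a transfer size and a set of permitted destinations. Each hot server has an excess to shed, and each cold server $k$ has free capacity $L_k$. As in [9], transfer sizes are uniform unless stated otherwise.

**Algorithmic Contributions.** We answer both questions for arbitrarily many hot servers.

1) *Complete relief* (Section 4). If all hot servers can be relieved, we relieve all of them. Cold server $k$ receives load at most $(1+\varepsilon)L_k+O(\ell_{\max}/\varepsilon)$, and the congestion is $O(\varepsilon^{-5})$. If the optimum leaves $u$ hot servers unrelieved, we leave $O(u/\varepsilon)$.

2) *Additive violation* (Section 5). Any fractional placement of jobs within the link capacities can be rounded so that every server's load changes by at most $(1+\varepsilon)\ell_{\max}$, the cost does not increase, and the congestion is $O(1/\varepsilon)$. Loads may depend on the destination. Up to the factor $1+\varepsilon$, this is the guarantee of Lenstra, Shmoys and Tardos [15, 21] for scheduling with no network at all. Here a hot server may keep up to $(1+\varepsilon)\ell_{\max}$ of its excess.

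3) *Non-uniform sizes* (Section 6). If no size exceeds the smallest link capacity, both results hold with the congestion multiplied by $O(\log\log n)$. An integrality gap shows that this factor is necessary for our relaxations.

4) *Hardness* (Section 7). For $\varepsilon\le1/4$, the first result with congestion $1/(8\varepsilon)$ is NP-hard, so its congestion must be polynomial in $1/\varepsilon$. It is also NP-hard to approximate the number of *relieved* servers within any constant, even with any constant congestion. This is why we count the servers left unrelieved.

**Techniques.** We do not round an LP solution directly to a migration. We first select a set of job–destination pairs that can *all* be routed at once with constant congestion, and on which the problem without the network remains nearly feasible. After that the network can be ignored. The selection extends the iterated relaxation of Könemann, Parekh and Pritchard [14] to constraints located at the ends of the paths.

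The selection perturbs the fractional solution, and two ideas repair the damage. For complete relief, we prove that the integer hull of a knapsack cover problem is stable under these perturbations. The proof combines linear grouping [6] with a conditioning argument. For additive violation, we give each job an *anchor* server that absorbs its rounding error, and we route from the anchor so that this correction becomes a constraint at the end of a path.

## 2 The Constrained Migration Problem (CoMP)

The network is a tree $T=(V,E)$ with link capacities $c_e\ge1$. Each hot server $h$ has an excess $L_h>0$, and each cold server $k$ has free capacity $L_k$. Job $j$ resides on a hot server $\mathrm{sv}(j)$. It has load $\ell_j>0$, size $s_j$ and a set $\mathrm{Dest}(j)$ of cold servers. Outside Section 6, $s_j=1$. We write $n$ for the number of nodes plus jobs.

A *pair* is $(j,k)$ with $k\in\mathrm{Dest}(j)$, and $P(j,k)$ is the path from $\mathrm{sv}(j)$ to $k$. For a vector $x\ge0$ indexed by pairs, the *traffic* on $e$ is
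$$t_e(x)=\sum_{(j,k):\,e\in P(j,k)}s_jx_{jk},$$
and the *congestion* is $\max_e t_e(x)/c_e$.

**Feasible Solutions.** A *migration* is a set of pairs containing each job at most once. It is *feasible* if its congestion is at most 1 and each cold server $k$ receives load at most $L_k$. A *cover* of $h$ is a set $S$ of its jobs with $\ell(S)\ge L_h$. A migration *relieves* $h$ if it moves a cover of $h$.

**Placements.** We also use a symmetric form of the problem. Here $\mathrm{Dest}(j)$ is any set of servers and may contain $\mathrm{sv}(j)$. A pair has a load $\ell_{jk}\ge0$ and a cost $w_{jk}$. A *fractional placement* is a vector $x\ge0$ with $\sum_kx_{jk}=1$ for all $j$, and $\mathrm{load}_k(x)=\sum_j\ell_{jk}x_{jk}$. We let $\ell^k_{\max}$ be the largest load of a pair with destination $k$.

**Notation.** Root $T$ arbitrarily, and let $V_e$ be the set of nodes below $e$. The *apex* of a path is its node closest to the root. A *rounding* of a vector $x$ replaces each $x_i$ by $\lfloor x_i\rfloor$ or $\lceil x_i\rceil$. All algorithms are deterministic and run in time polynomial in the input length and $1/\varepsilon$.

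## 3 Rounding Paths under Server Constraints

Let $F$ be a family of paths in $T$. Repeated paths are allowed, and a single-node path has both ends at its node. Traffic is defined for vectors indexed by $F$ as above. A *local row* is a vector $b\in[-1,1]^F$, attached to a node $v$, that vanishes on all paths not having $v$ as an end.

**Lemma 1.** *Suppose we are given $x\in\mathbb R_+^F$, costs $w\in\mathbb R^F$, and local rows such that each path has a nonzero coefficient in at most three rows. We can compute a rounding $X$ of $x$ with $w\cdot X\le w\cdot x$, with $t_e(X)\le t_e(x)+3$ for every edge, and with $|b\cdot(X-x)|\le18$ for every row $b$.*

*Proof.* Start with $X=x$. A path is *open* while its value is not an integer, and afterwards its value is fixed. An edge is *active* while at least 4 open paths use it. A row is *active* while at least 18 open paths have a nonzero coefficient in it. In each iteration we move to a cheapest vertex of the following polytope in the open variables:
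$$\lfloor x_f\rfloor\le X_f\le\lceil x_f\rceil,\qquad t_e(X)\le\lceil t_e(x)\rceil\ \ (e\text{ active}),\qquad b\cdot X=b\cdot x\ \ (b\text{ active}).$$
The current point is always feasible, so the cost never increases. Once an edge is inactive, its traffic grows by less than 3. The final traffic is an integer, hence at most $\lceil t_e(x)\rceil+2$. Once a row is inactive, its value changes by at most 17. It remains to show that every iteration closes a path.

Suppose not, and let $N\ge1$ paths be open. Then there are $N$ linearly independent tight constraints, belonging to a set $E'$ of active edges and a set $R$ of active rows. Since $18|R|\le3N$, the set $E'$ is nonempty. Deleting $E'$ cuts $T$ into $|E'|+1$ *cells*, which are joined by $E'$ into a tree. For a cell $C$, let $d_C$ be its degree in this tree, $r_C$ the number of rows of $R$ attached to its nodes, and $n_C$ the number of ends of open paths in it. We claim that
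$$n_C/2\ \ge\ r_C+3-d_C.\tag{1}$$

If $r_C\ge1$, then $18r_C\le3n_C$, so $n_C/2\ge3r_C\ge r_C+2$ and (1) holds. Now let $r_C=0$.

- If $d_C\ge3$, there is nothing to prove.
- If $d_C=1$, at least four open paths use the edge leaving $C$, and each has an end in $C$.
- If $d_C=2$, let $e,e'$ be the two edges leaving $C$. The integer $t_e(X)-t_{e'}(X)$ is a $\pm1$ combination of the values of paths that use exactly one of them, and each such path has an end in $C$. By linear independence one of these paths is open. By integrality a second one is open.

Summing (1) over all cells gives $N\ge|R|+3(|E'|+1)-2|E'|=N+3$, a contradiction. ∎

We also need two standard tools, which we prove in the form used here. The first is the rounding of [21] with subtree constraints added, much as in the single-server algorithm of [9].

**Lemma 2.** *Given a fractional placement $y$, we can compute an integral placement $Y$ in its support such that $w\cdot Y\le w\cdot y$ and $|\mathrm{load}_k(Y)-\mathrm{load}_k(y)|\le\ell^k_{\max}$ for all $k$. Moreover, for each edge $e$, the number of jobs that $Y$ places in $V_e$ exceeds the amount that $y$ places there by at most 1.*

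*Proof.* Consider two families of subsets of the support. The first contains, for each job, the set of its pairs. The second contains, for each $e$, the set of pairs with destination in $V_e$. It also contains, for each $k$, all prefixes of the list of pairs with destination $k$, sorted by nonincreasing load.

Both families are laminar, so their joint incidence matrix is totally unimodular [20, Theorem 41.11]. Confine the sum over each set between the floor and the ceiling of its value under $y$, and take a cheapest vertex $Y\ge0$. Let $\ell_1\ge\dots\ge\ell_m\ge\ell_{m+1}=0$ be the loads at $k$, and let $D_i\in[-1,1]$ be the change in the $i$th prefix sum. The load changes by $\sum_i(\ell_i-\ell_{i+1})D_i$, which is at most $\ell_1$ in absolute value. ∎

The second is a variant of the rounding theorems of [2, 11].

**Lemma 3.** *Let $x\ge0$, let disjoint blocks of coordinates with integer sums be given, and let every column of a matrix $B$ have $\ell_1$-norm at most $\beta$. For any costs $w$, we can compute a rounding $X$ with the same block sums, with $w\cdot X\le w\cdot x$, and with $\|B(X-x)\|_\infty\le2\beta$.*

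*Proof.* Suppose $N$ coordinates are still fractional. At most $N/2$ blocks contain one. Fewer than $N/2$ rows have absolute sum more than $2\beta$ on these coordinates. Preserve these blocks and rows, and move to a cheapest vertex within the rounding bounds. Another coordinate becomes integral, and we repeat. Once a row is no longer preserved, it changes by at most $2\beta$. ∎

## 4 Relieving All Hot Spots (Multiple Source CoMP)

Fix $\varepsilon\in(0,1]$ and put $\delta=1/\lceil20/\varepsilon\rceil$. We first describe the relaxation, then the two facts about covers that we need, and finally the algorithm.

### 4.1 The Plan LP

A *plan* for $h$ is a cover of $h$ together with a destination for each of its jobs. There is also an *idle* plan, which moves nothing. The LP chooses a probability distribution over plans for every hot server. Let $x_{jk}$ be the probability that $j$ is sent to $k$, and let $u$ be a parameter.

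**Flow Constraints:** $t_e(x)\le c_e$ for each edge $e$.

**Load Constraints:** $\sum_j\ell_jx_{jk}\le L_k$ for each cold server $k$.

**Relief Constraint:** $\sum_h\Pr[h\text{ is idle}]\le u$.

The LP is feasible whenever some feasible migration leaves at most $u$ hot servers unrelieved.

If it is feasible, we can find a solution of polynomial support that violates the right-hand sides by a factor of at most $1+\delta$. This is the usual approximate separation argument [10]. Minimize the violation factor. The dual assigns nonnegative prices to the constraints, with the right-hand sides having total price at most 1. It maximizes $\sum_h\alpha_h$, where $\alpha_h$ is at most the price of every plan of $h$. Finding a cheapest plan amounts to giving each job its cheapest destination and solving a minimum knapsack cover problem, which has an FPTAS [12].

Run the ellipsoid method on the dual with the extra constraint $\sum_h\alpha_h\ge1+\delta$, using a $(1+\delta/2)$-approximate oracle. An accepted point would scale to a dual solution of value greater than 1, which is impossible. So the method certifies infeasibility with polynomially many plans, and the primal restricted to these plans has violation at most $1+\delta$.

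### 4.2 Stability of Knapsack Covers

Fix one hot server. Call a vector $z\ge0$ on its jobs *coverable* if some random cover $S$ satisfies $\Pr[j\in S]\le z_j$ for all $j$. Put
$$\gamma=\delta^2/4,\qquad\eta=\delta^4/16,\qquad\tau=\delta\eta.$$

Given $z$, call $j$ *heavy* if $z_j\ge\eta$. Sort the other jobs by nonincreasing load and cut the list into *groups* $G_1,\dots,G_m$, closing a group as soon as its $z$-mass reaches $\gamma$. Then $z(G_i)\le\gamma+\eta\le2\gamma$ for all $i$, and $z(G_i)\ge\gamma$ for $i<m$.

**Lemma 4.** *Let $z$ be coverable. Let $z'\ge0$ satisfy $|z'_j-z_j|\le\tau$ for every job and $|z'(G_i)-z(G_i)|\le\tau$ for every group. Then $z'/(1-6\delta)$ is coverable.*

*Proof.* Suppose not. The coverable vectors form an upward closed polyhedron. By separation there are weights $w\ge0$ such that every cover has weight at least 1, while $w\cdot z'<1-6\delta$. We construct a cover of weight less than 1.

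For $i<m$, let $a_i=\sum_{j\in G_i}w_jz'_j/z'(G_i)$ be the average weight in $G_i$. Define prices by $\pi_j=w_j$ for heavy $j$, by $\pi_j=0$ on $G_1$, and by $\pi_j=a_{i-1}$ on $G_i$ for $i\ge2$. For heavy $j$ we have $z_j\le(1+2\delta)z'_j$. For $i\ge2$ we have
$$z(G_i)\le\gamma+\eta\le(1+2\delta)(\gamma-\tau)\le(1+2\delta)z'(G_{i-1}).$$
Hence $\pi\cdot z\le(1+2\delta)\,w\cdot z'<1-4\delta$.

Let $S$ be a random cover with marginals at most $z$. By Markov's inequality, $\pi(S)<1-3\delta$ with probability at least $\delta$. Also, $S$ meets $G_1$ with probability at most $2\gamma\le\delta/2$.

Call $G_i$ *cheap* if $i\ge2$ and $a_{i-1}\le\delta$, and let $U$ be the union of the cheap groups. Divide $[0,1)$ into $1/\delta$ intervals of length $\delta$. For one of these intervals $I$, the event
$$\mathcal E=\{\pi(S)<1-3\delta,\ \ S\cap G_1=\emptyset,\ \ \pi(S\cap U)\in I\}$$
has probability at least $\delta^2/2=2\gamma$. Let $S_0$ be an outcome in $\mathcal E$ that minimizes $\ell(S_0\cap U)$. We replace the three parts of $S_0$ separately, never decreasing their load.

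*Heavy jobs.* Keep them. Their weight equals their price.

*Groups that are not cheap.* Let $t=|S_0\cap G_i|>0$. Each of these jobs has price more than $\delta$, so $t\le1/\delta$. Replace them by the $t$ jobs of smallest weight in $G_{i-1}$, whose loads are at least as large. Any one job carries at most a fraction $(\eta+\tau)/(\gamma-\tau)\le\delta^2$ of $z'(G_{i-1})$. So these $t$ jobs exist, and the remaining jobs carry a fraction at least $1-\delta$. Each chosen job therefore weighs at most $a_{i-1}/(1-\delta)$. The total price of this part is below $1-\delta$, so the total weight of the replacements exceeds it by at most $\delta$.

*Cheap groups.* For each cheap $G_i$, let $g_i$ be a job of smallest weight in $G_{i-1}$, so that $w_{g_i}\le a_{i-1}\le\delta$. Put
$$y_i=\mathbb E\big[\,|S\cap G_i|\ \big|\ \mathcal E\,\big]\le z(G_i)/\Pr[\mathcal E]\le1.$$
By the choice of $S_0$ and $I$,
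$$\sum_iy_i\ell_{g_i}\ge\mathbb E[\ell(S\cap U)\mid\mathcal E]\ge\ell(S_0\cap U),\qquad\sum_iy_iw_{g_i}\le\mathbb E[\pi(S\cap U)\mid\mathcal E]\le\pi(S_0\cap U)+\delta.$$
Thus $y$ is a fractional knapsack cover of the demand $\ell(S_0\cap U)$ by the jobs $g_i$. An optimal basic fractional cover has at most one fractional coordinate. Rounding it up gives a set of load at least $\ell(S_0\cap U)$ and weight at most $\pi(S_0\cap U)+2\delta$.

Replacements for different groups come from different groups, so all these sets are disjoint. Their union has load at least $\ell(S_0)$ and is therefore a cover. Its weight is at most $\pi(S_0)+3\delta<1$, a contradiction. ∎

### 4.3 Rounding Plans without the Network

We next round a distribution over plans while ignoring the links. If a server's distribution has much fractional load, scaling it up creates enough slack to absorb the rounding error. Otherwise its plans differ by little, and we can choose one of them outright.

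**Lemma 5.** *Suppose each hot server has an explicit distribution over non-idle plans, and each cold server $k$ has expected load at most $B_k$. We can compute a migration that uses only pairs from these plans, relieves every hot server, and sends load at most $(1+\delta)B_k+5\ell_{\max}/\delta$ to each $k$.*

*Proof.* Let $x$ be the vector of marginals, let $z_j=\sum_kx_{jk}$, and discard jobs with $z_j=0$. We choose amounts $\hat z_j\in[0,1]$ and send an amount $\hat z_jx_{jk}/z_j$ of job $j$ to $k$.

Let $M_h$ be the set of jobs of $h$ with $z_j\ge1/(1+\delta)$, and set $\hat z_j=1$ on $M_h$. Let $b_h=\sum\ell_jz_j$, summed over the other jobs of $h$. Every plan is a cover, so $\ell(M_h)+b_h\ge L_h$.

Call $h$ *large* if $b_h\ge\ell_{\max}/\delta$. In that case set $\hat z_j=(1+\delta)z_j$ outside $M_h$. The load moved from $h$ is then at least $L_h+\ell_{\max}$.

Otherwise $h$ is *small*, and $L_h-\ell(M_h)<\ell_{\max}/\delta$. For each of its plans, with cover $S$, take a minimal $S'\subseteq S\setminus M_h$ such that $M_h\cup S'$ is a cover. Then $\ell(S')\le2\ell_{\max}/\delta$. Associate with the plan the column
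$$\Big(\sum_{j\in S'}\ell_jx_{jk}/z_j\Big)_k,$$
whose $\ell_1$-norm is $\ell(S')$. Apply Lemma 3 to the plan probabilities, with one block for each small server. This selects one $S'$ per small server, with error at most $4\ell_{\max}/\delta$ at each cold server. Outside $M_h$, let $\hat z$ be the indicator vector of the selected set.

Cold server $k$ now has fractional load at most $(1+\delta)B_k+4\ell_{\max}/\delta$. Leave the remaining amount $1-\hat z_j$ of each job on its host, with load $\ell_j$, and apply Lemma 2. Every server's load changes by at most $\ell_{\max}$, so the large servers are relieved. At a small server, a job with $\hat z_j=1$ has no option to stay, so these servers are relieved too. ∎

### 4.4 The Algorithm

*Phase 1.* Solve the plan LP approximately, for the smallest integer $u$ at which the solver succeeds. Discard the hot servers that are idle with probability more than $\delta$. There are at most $(1+\delta)u/\delta$ of them. Condition each remaining distribution on not being idle. The resulting marginals $x$ violate the flow and load constraints by a factor of at most $\rho=(1+\delta)/(1-\delta)$. At each remaining hot server, the vector $z_j=\sum_kx_{jk}$ is coverable. Form its groups as in Section 4.2.

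*Phase 2.* Let $q=18/\tau=O(\varepsilon^{-5})$. Apply Lemma 1 to $qx$, using the paths $P(j,k)$ and the following local rows:

- for each job, the indicator of its pairs, attached to its host;
- for each group, the indicator of the pairs of its jobs, attached to their host;
- for each cold server $k$, the coefficients $\ell_j/\ell_{\max}$ on the pairs $(j,k)$, attached to $k$.

Each pair lies in at most three rows. Let $X$ be the result and $F'$ its support. Since $X$ is integral, routing all of $F'$ at once puts traffic at most
$$t_e(X)\le q\rho c_e+3=O(\varepsilon^{-5})\,c_e\tag{2}$$
on each edge $e$.

Put $x'=X/q$ and $z'_j=\sum_kx'_{jk}$. By Lemma 4, $z'/(1-6\delta)$ is coverable at every remaining hot server. Draw a corresponding cover, and send each of its jobs $j$ to $k$ with probability $x'_{jk}/z'_j$. This gives distributions over non-idle plans inside $F'$, under which $k$ has expected load at most
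$$L'_k=(\rho L_k+\tau\ell_{\max})/(1-6\delta).$$

*Phase 3.* Consider the plan LP for the remaining servers, restricted to $F'$, with capacities $L'_k$, no flow constraints and no idle plans. We have just shown that it is feasible. Solve it approximately and apply Lemma 5. Cold server $k$ receives load at most $(1+\delta)^2L'_k+5\ell_{\max}/\delta$, and the traffic is bounded by (2).

For $\delta\le1/20$ we have $(1+\delta)^3/((1-\delta)(1-6\delta))\le1+20\delta\le1+\varepsilon$. This proves our main result.

**Theorem 1.** *Consider CoMP with unit sizes on an undirected tree, and let $\varepsilon\in(0,1]$. Suppose some feasible migration leaves at most $u$ hot servers unrelieved. We can compute in polynomial time a migration that leaves $O(u/\varepsilon)$ hot servers unrelieved, sends load at most $(1+\varepsilon)L_k+O(\ell_{\max}/\varepsilon)$ to each cold server $k$, and has congestion $O(\varepsilon^{-5})$. In particular, if all hot servers can be relieved, it relieves all of them.*

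For integer capacities and integer $\lambda$, any set of unit-size paths of congestion at most $\lambda$ splits into $4\lambda$ sets of congestion at most 1 [4]. The migration of Theorem 1 can then be carried out in $O(\varepsilon^{-5})$ rounds, each respecting every link capacity exactly.

## 5 Additive Violation at Every Server

We now turn to placements, where each job must be assigned with total amount exactly 1. Lemma 1 preserves this total only approximately. Rescaling would repair it, but would change the server loads by a multiplicative factor. We instead reserve a small part of each job at an anchor and let that part absorb the error.

Let $x$ be a fractional placement. The apexes of the paths of job $j$ are all ancestors of $\mathrm{sv}(j)$. As in filtering [16], split $x=x^{\rm lo}+x^{\rm hi}$ so that each part contains half of every job, and no apex of $j$ in $x^{\rm lo}$ lies above an apex of $j$ in $x^{\rm hi}$. Apply Lemma 2 to the fractional placement $\bar x=2x^{\rm lo}$, obtaining an integral placement $A$. The *anchor* $a(j)$ is the server on which $A$ places $j$.

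**Lemma 6.** *For every edge $e$, we have $t_e(A)\le4t_e(x)+1$.*

*Proof.* For a fractional placement $y$, let $o_e(y)$ be the amount that leaves $V_e$, and let $m_e(y)$ be the amount placed in $V_e$. Let $J_e$ be the number of jobs hosted in $V_e$. The amount that enters $V_e$ is $o_e(y)+m_e(y)-J_e$, so
$$t_e(y)=2o_e(y)+m_e(y)-J_e.$$
If $A$ sends $j$ out of $V_e$, then so does every pair of $j$ in $x^{\rm hi}$. Hence $o_e(A)\le2t_e(x^{\rm hi})$. By Lemma 2,
$$m_e(A)-J_e\le m_e(\bar x)-J_e+1\le t_e(\bar x)+1.$$
Therefore $t_e(A)\le4t_e(x^{\rm hi})+2t_e(x^{\rm lo})+1$. ∎

**Lemma 7.** *For every integer $q\ge36$, we can compute a fractional placement $y$ in the support of $x$ such that $w\cdot y\le w\cdot x$ and $|\mathrm{load}_k(y)-\mathrm{load}_k(x)|\le54\,\ell^k_{\max}/q$ for all $k$. Every integral placement in the support of $y$ has traffic $O(q)(t_e(x)+1)$ on each edge $e$.*

*Proof.* Let $\theta=18/q\le1/2$ and $x'=x-\theta\bar x$. Then $x'\ge0$, and $x'$ contains an amount $1-\theta$ of each job. Associate with $(j,k)$ the path $Q(j,k)$ from $a(j)$ to $k$. This path lies in $P(j,a(j))\cup P(j,k)$, so the traffic of $x'$ along the paths $Q$ is at most $t_e(A)+t_e(x)$.

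Apply Lemma 1 to $qx'$ with these paths, with costs $w_{jk}-w_{j,a(j)}$, and with the following local rows:

- for each job $j$, the indicator of its pairs, attached to $a(j)$;
- for each server $v$, the coefficients $\ell_{jv}/\ell^v_{\max}$ on the pairs $(j,v)$, attached to $v$;
- for each server $v$, the coefficients $\ell_{jv}/\ell^v_{\max}$ on all pairs $(j,k)$ with $a(j)=v$, attached to $v$.

The last two rows are omitted if $\ell^v_{\max}=0$. Let $X$ be the result and put $y'=X/q$. By the rows of the first kind, $\sum_ky'_{jk}\le1-\theta+18/q=1$. Obtain $y$ from $y'$ by placing the remainder of each job on its anchor. Then
$$\mathrm{load}_v(y)=\sum_j\ell_{jv}y'_{jv}+\sum_{j:\,a(j)=v}\ell_{jv}\Big(1-\sum_ky'_{jk}\Big).$$

The same formula with $x'$ in place of $y'$ gives the load of $\tilde x=x'+\theta A=x+\theta(A-\bar x)$. By the rows of the second and third kinds, the loads of $y$ and $\tilde x$ at $v$ differ by at most $2\theta\ell^v_{\max}$. By Lemma 2, the loads of $\tilde x$ and $x$ differ by at most $\theta\ell^v_{\max}$. The two cost guarantees likewise give $w\cdot y\le w\cdot\tilde x\le w\cdot x$.

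Finally, an integral placement in the support of $y$ sends each job either to its anchor or along a pair with $X_{jk}\ge1$. Since $P(j,k)\subseteq P(j,a(j))\cup Q(j,k)$, its traffic is at most $t_e(A)+q\,(t_e(A)+t_e(x))+3$. Lemma 6 completes the proof. ∎

Taking $q=\lceil54/\varepsilon\rceil$ and applying Lemma 2 to $y$ gives the following.

**Theorem 2.** *Let $x$ be a fractional placement of unit-size jobs on an undirected tree, and let $\varepsilon\in(0,1]$. We can compute in polynomial time an integral placement $Y$ in the support of $x$ such that $w\cdot Y\le w\cdot x$ and, for every server $k$ and edge $e$,*
$$|\mathrm{load}_k(Y)-\mathrm{load}_k(x)|\le(1+\varepsilon)\ell^k_{\max},\qquad t_e(Y)=O(1/\varepsilon)\,(t_e(x)+1).$$

To apply this to CoMP, allow each job to stay on its host, and give each hot server $h$ a capacity equal to its current load minus $L_h$. If the natural LP is feasible, every server ends within $(1+\varepsilon)\ell_{\max}$ of its capacity, with congestion $O(1/\varepsilon)$. For unit loads and integer server capacities, $\varepsilon=1/2$ gives constant congestion with at most one extra VM per server.

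That extra VM cannot be avoided when rounding. Take $N$ racks below the root and $N$ chains of $2N$ servers of capacity 1. The odd servers of chain $i$ lie in rack $i$, and the even ones hang from the root. Every server but the last in a chain hosts one unit-load job, which may stay or move to the next server. One further job, hosted on a server hanging from the root, must move to the first server of some chain. Making every move with amount $1/N$ respects all server capacities and has traffic at most 2. Every integral placement without overload shifts a whole chain and has traffic $2N=\Omega(\sqrt n)$.

## 6 Non-Uniform Transfer Sizes

We now allow arbitrary positive sizes under the *no-bottleneck assumption* $s_{\max}\le\min_ec_e$, which is also the setting of the unsplittable flow question in [9]. Normalize $s_{\max}=1$, and let
$$\kappa=1+\min\{\log_2(s_{\max}/s_{\min}),\ \log_2\log_2n\}.$$

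**Upper Bound.** Let $\Lambda=\lceil\log_2n\rceil+1$, and call a job *tiny* if $s_j\le\Lambda^{-2}$. The other jobs fall into $O(\kappa)$ *classes*, where class $i$ contains the sizes in $(2^{-i-1},2^{-i}]$.

Tiny jobs can be handled by Lemma 3. Number the nodes in preorder. Each $V_e$ is then a disjoint union of at most $2\Lambda$ dyadic intervals, and each node lies in at most $\Lambda$ dyadic intervals. For a path with ends $v,v'$ and apex $o$, put
$$\mu(I)=\mathbf 1[v\in I]+\mathbf 1[v'\in I]-2\cdot\mathbf 1[o\in I].$$
Then $\mu(V_e)$ is 1 if the path uses $e$, and 0 otherwise.

Add a row for each dyadic interval $I$, with entry $\Lambda s\,\mu(I)/4$ for a path of size $s$. These rows contribute at most 1 to the norm of each column. With up to three local rows per path, Lemma 3 applies with $\beta=4$. It changes each local row by at most 8, and the traffic on each edge by at most $2\Lambda\cdot32/\Lambda=64$.

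For Theorem 1, sizes matter only in Phase 2. Round the tiny jobs as above, and apply Lemma 1 to each class separately, counting its paths with unit size. The errors in each local row add up to $O(\kappa)$. Class $i$ at most doubles its true traffic and adds $3\cdot2^{-i}$, so the total is at most $2q\,t_e(x)+O(1)$. Multiplying $q$ by $O(\kappa)$ restores the accuracy $\tau$, and the rest of the proof is unchanged.

For Theorem 2, apply Lemma 7 to each class with $q=\Theta(\kappa/\varepsilon)$. For the tiny jobs, round $qx$ as above, with one block per job and one load row per server, and divide by $q$. The combined fractional placement costs no more than $x$ and has load error at most $\varepsilon\ell^k_{\max}$. Summing over the classes, every integral placement in its support has traffic $O(q)(t_e(x)+1)$. Now apply Lemma 2.

**Lower Bound.** We adapt the recursive interval constructions of [5, 17], using decreasing sizes to make paths from a common source behave like disjoint intervals. Fix integers $C\ge0$ and $N\ge C+2$, and let $s_i=2^{1-i}$ for $i=1,\dots,N$. Define a path $R(\omega)$, with servers attached as leaves, as follows.

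If $\omega\ge N$, then $R(\omega)$ is a single edge. Otherwise it is the concatenation of the blocks $R(\omega+s_1),\dots,R(\omega+s_N)$ from left to right. Attach to its left end a new hot server with excess $C+1$ and $N$ unit-load jobs. Job $i$ has size $s_i$, and its only destination is a new cold server of capacity 1 attached to the right end of block $i$. The instance is $R(0)$, with all link capacities equal to $4(C+1)$.

Let every hot server move a uniformly random set of $C+1$ jobs. An edge in block $i$ is used by jobs $i,\dots,N$ of that server, whose total size is less than $2s_i$. Along the nested blocks containing a given edge, the values $s_i$ sum to less than $N+1$. The expected traffic is therefore at most $2(N+1)(C+1)/N\le4(C+1)$. The leaf edges have expected traffic at most 2, so the plan LP is feasible with $u=0$.

Now take any migration that moves at least one job from every hot server. Starting at $R(0)$, repeatedly descend into the block of a moved job. That job crosses its entire block, so we reach an edge with traffic at least $N$. The recursion has depth at most $N2^{N-1}$, which gives $\log\log n=O(N)$.

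**Theorem 3.** *For arbitrary sizes under the no-bottleneck assumption, normalized so that $s_{\max}=1$, Theorems 1 and 2 hold with their congestion and traffic bounds multiplied by $O(\kappa)=O(\log\log n)$. Conversely, for every fixed integer $C\ge0$ there are arbitrarily large such instances with unit loads and the following two properties. The plan LP is feasible with $u=0$. Every migration that leaves excess at most $C$ at each hot server has congestion $\Omega(\log\log n)$.*

The cases $C=0$ and $C=2$ show that the extra factor is necessary for the relaxations used in Theorems 1 and 2, respectively.

## 7 The Price of Complete Relief

We use the following theorem of Guruswami and Lee [7]. For fixed integers $Q,r\ge2$ and fixed $\xi>0$, it is NP-hard to distinguish two kinds of $Qr$-uniform hypergraphs. Those of the first kind have an $r$-coloring in which every color appears at least $Q-1$ times in every hyperedge. In those of the second kind, every set containing at least a fraction $\xi$ of the vertices contains a hyperedge.

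Take $Q=r$, and let the hypergraph have $\nu$ vertices and maximum degree $\Delta$. Build a star with a hot server of excess $\Delta$ for each vertex $v$. This server has one *big* job of load $\Delta$, which can go only to a shared cold server $k_0$ of capacity $(1-1/r)\nu\Delta$. It also has $\Delta$ jobs of load 1. For each hyperedge $f\ni v$, one of these can go only to a cold server $k_f$, and the rest can go only to a spare cold server. The link of each $k_f$ has capacity $2r$. All other capacities are too large to matter.

In a hypergraph of the first kind, each color appears at most $r^2-(r-1)^2=2r-1$ times in a hyperedge. Let the servers of the largest color class move their unit jobs, and let all others move their big jobs. This migration is feasible and relieves every hot server.

Conversely, consider any migration of congestion less than $r/2$. Let $I$ be the set of servers that it relieves without moving the big job. These servers move all their unit jobs, and each $k_f$ receives fewer than $r^2$ jobs. So $I$ contains no hyperedge.

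**Theorem 4.** *The following tasks are NP-hard for CoMP with unit sizes on a star.*

*(a) For fixed $\varepsilon\in(0,1/4]$ and $C\ge0$: given an instance in which all hot servers can be relieved, relieve all of them with cold loads at most $(1+\varepsilon)L_k+C\ell_{\max}$ and congestion at most $1/(8\varepsilon)$.*

*(b) For fixed $\lambda,\alpha\ge1$: with congestion at most $\lambda$ and unrestricted cold loads, relieve at least $1/\alpha$ times as many hot servers as the best feasible migration.*

*Proof.* For (a), take $r=\lfloor1/(2\varepsilon)\rfloor$, so that $r\ge2$ and $r/2>1/(8\varepsilon)$. The load at $k_0$ gives
$$\nu-|I|\le(1+\varepsilon)(1-1/r)\nu+C.$$
Hence $|I|\ge(1/r-\varepsilon)\nu-C\ge\varepsilon\nu-C$, which is at least $\varepsilon\nu/2$ for large $\nu$. This distinguishes the two kinds of hypergraphs with $\xi=\varepsilon/2$.

For (b), take $r>2\lambda$ and delete the big jobs. In a hypergraph of the first kind, at least $\nu/r$ servers can be relieved. The required migration then has $|I|\ge\nu/(\alpha r)$, and we take $\xi=1/(\alpha r)$. ∎

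Since (a) holds for every small $\varepsilon$, complete relief, additive violation $O(\ell_{\max})$ and constant congestion cannot be achieved together unless P = NP. Theorem 1 relaxes the second of these requirements and Theorem 2 relaxes the first.

Three questions remain open: the exact exponent of $1/\varepsilon$ in Theorem 1, which lies between 1 and 5; whether the $O(\log\log n)$ bound of Theorem 3 holds without the no-bottleneck assumption; and whether its integrality gap reflects computational hardness.
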